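# Chance Constraints for Interval Data: A Proof by Rounding and Averaging

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of a theorem of Bhadra, Nath, Ben-Tal and Bhattacharyya: if an example has independent features with known means and bounding intervals, then a second order cone constraint controls its probability of violating the margin. The idea is to examine the centroid of the violations. Randomly rounding the example to a corner of its bounding box does not move this centroid, and one application of Jensen's inequality then finishes the proof, with the original constants. No lemma on the moment generating functions of the features is needed. The theorem as printed fails at the apex of the cone, where the violation event must be made strict. It is proved here as printed at every other point, and the violation probability at the apex is determined exactly.

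## 1 Introduction

A classifier trained on interval data should treat each uncertain example correctly with high probability. Bhadra, Nath, Ben-Tal and Bhattacharyya [1, Theorem 1] showed that, for independent features, this requirement can be enforced by a cone constraint involving only the means and the bounding box. Their work, continued in [2], specializes the Bernstein approximations of Nemirovski and Shapiro [3]. Constraints of this shape go back to Ben-Tal and Nemirovski [4]. A textbook treatment is in [5, Chapter 2], and guarantees for general uncertainty sets are developed in [6, 7].

The shortest earlier proofs known to us, those in [1, 5], follow Hoeffding's method [8]. After separating the part of the classifier that is controlled by the box, they apply the exponential Markov inequality, bound the moment generating function of each feature by a chord, and minimize over a free parameter.

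The present proof uses only two pieces of information about the violation event: its probability and its centroid. Neither changes when the example is rounded without bias to a corner of the box. For a random corner, the moment generating function is *equal* to the expression that defines the constants of the theorem. The tail estimate and the estimates for the individual features thus become a single use of Jensen's inequality. The same inequality explains, without duality, why it suffices to classify the intersection of the box with an ellipsoid.

The ingredients have precedents. Impagliazzo and Kabanets [9] round bounded variables to bits and condition on the tail event in their proof of Chernoff bounds. For uniform signs, our centroid bound is the level-one inequality of Talagrand and Chang; see Impagliazzo, Moore and Russell [10]. Controlling a tail through its conditional mean is the principle behind conditional value-at-risk approximations [3], and it is combined with Jensen's inequality in recent work on convex order [11]. The contribution here is to put these ideas together into a simpler proof of the theorem of [1].

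Section 2 contains the proof, its geometric meaning and the boundary cases. Section 3 compares it with the earlier arguments, and section 4 concludes.

## 2 A Centroid Argument for Interval-Valued Uncertainty

The main theorem is proved in section 2.1. Section 2.2 interprets the argument geometrically, and section 2.3 treats the apex of the cone and the extreme values of the risk level.

### 2.1 The Cone Constraint using Jensen's Inequality

Each training example has its own constraint, so we fix one example and omit its index. Let $\mathbf X\in\mathbb R^n$ have independent coordinates $X_j\in[m_j-l_j,\,m_j+l_j]$, where $l_j>0$, and let $y\in\{-1,1\}$ be its label. For a classifier $(\mathbf w,b)$ and a slack $\xi$, put

$$g(\mathbf x)=y(\mathbf w^\top\mathbf x-b)-1+\xi .$$

The chance constraint of [1] is

$$\operatorname{Prob}\big(g(\mathbf X)\le 0\big)\le\epsilon. \tag{1}$$

Write $\mathbf L=\operatorname{diag}(l_1,\dots,l_n)$ and

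$$\zeta=\mathbf L^{-1}(\mathbf X-\mathbf m)\in[-1,1]^n,\qquad \mu=\mathbf E[\zeta],\qquad \mu'=\mathbf E[\mathbf X].$$

As in [1], let $\mathbf\Sigma=\operatorname{diag}(\sigma(\mu_1),\dots,\sigma(\mu_n))$, where $\sigma(\mu_j)$ is the least $\sigma\ge0$ such that

$$\cosh t+\mu_j\sinh t\le\exp\left(\mu_jt+\tfrac12\sigma^2t^2\right)\qquad\text{for all }t\in\mathbb R. \tag{2}$$

This minimum is evaluated in Appendix A, but the proof uses only its definition.

**Theorem 1 ([1], with the case $r=0$ corrected).** *Let $\mathbf X$ be as above, let $0<\epsilon<1$ and $\mathbf z\in\mathbb R^n$, and set*

$$\kappa=\sqrt{2\log(1/\epsilon)},\qquad \mathbf c=y\mathbf L\mathbf w+\mathbf z,\qquad r=g(\mu')+\mathbf z^\top\mu-\|\mathbf z\|_1 .$$

*Suppose that $r\ge\kappa\|\mathbf\Sigma\mathbf c\|_2$, that is,*

$$y(\mathbf w^\top\mu'-b)+\mathbf z^\top\mu\ \ge\ 1-\xi+\|\mathbf z\|_1+\kappa\,\|\mathbf\Sigma(y\mathbf L\mathbf w+\mathbf z)\|_2 . \tag{3}$$

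*If $r>0$, then (1) holds. If $r=0$, which is the apex of the cone, then $\operatorname{Prob}(g(\mathbf X)<0)\le\epsilon$.*

*Proof.* We first show that the centroid of a likely event is close to the mean.

**Lemma 1.** *Let $A$ be an event determined by $\mathbf X$, with probability $p>0$ and centroid $\nu=\mathbf E[\zeta\mid A]$. Then*

$$\mathbf t^\top(\nu-\mu)\le\log(1/p)+\tfrac12\|\mathbf\Sigma\mathbf t\|_2^2\qquad\text{for all }\mathbf t\in\mathbb R^n. \tag{4}$$

*Proof.* Using fresh independent randomness for each $j$, round $\zeta_j$ to $s_j=1$ with probability $(1+\zeta_j)/2$, and to $s_j=-1$ otherwise. The $s_j$ are independent signs with means $\mu_j$. Since $\mathbf E[\mathbf s\mid\mathbf X]=\zeta$, we also have $\mathbf E[\mathbf s\mid A]=\nu$. Jensen's inequality and (2) give

$$p\,e^{\mathbf t^\top\nu}\le p\,\mathbf E\big[e^{\mathbf t^\top\mathbf s}\mid A\big]\le\mathbf E\big[e^{\mathbf t^\top\mathbf s}\big]=\prod_j(\cosh t_j+\mu_j\sinh t_j)\le e^{\mathbf t^\top\mu+\frac12\|\mathbf\Sigma\mathbf t\|_2^2}.$$

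Taking logarithms proves the lemma. □

Since $g(\mathbf X)=g(\mu')+(\mathbf c-\mathbf z)^\top(\zeta-\mu)$, we have the identity

$$g(\mathbf X)=r+\mathbf c^\top(\zeta-\mu)+\big(\|\mathbf z\|_1-\mathbf z^\top\zeta\big), \tag{5}$$

whose last term is nonnegative. Let $r>0$ and $A=\{g(\mathbf X)\le0\}$. We may assume that $p=\operatorname{Prob}(A)>0$. Averaging (5) over $A$ gives $\mathbf c^\top(\nu-\mu)\le-r$. Hence $\mathbf t=-\kappa^2\mathbf c/r$ satisfies $\mathbf t^\top(\nu-\mu)\ge\kappa^2$, while $\|\mathbf\Sigma\mathbf t\|_2\le\kappa$ by (3). Now (4) yields

$$\kappa^2\le\log(1/p)+\kappa^2/2,$$

which says that $p\le\epsilon$.

If $r=0$, apply this result with $\xi+\eta$ in place of $\xi$ and let $\eta\downarrow0$. □

### 2.2 Geometric Interpretation of the Proof

Let $\mathcal R$ be the bounding box of $\mathbf X$, and let

$$\mathcal E=\{\mu'+\mathbf L\mathbf\Sigma\mathbf u:\ \|\mathbf u\|_2\le\kappa\}.$$

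In [1, Lemma 2], classification of all of $\mathcal R\cap\mathcal E$ is linked to (3), and hence to the chance constraint, through the infimal convolution of support functions. Lemma 1 gives a direct reason for the appearance of this set: it contains the centroid of every event of probability at least $\epsilon$.

**Lemma 2.** *Let $\mathbf X$ be as in section 2.1 and let $0<\epsilon<1$. If an event $A$ determined by $\mathbf X$ has probability at least $\epsilon$, then $\mathbf E[\mathbf X\mid A]\in\mathcal R\cap\mathcal E$. Consequently, if a convex function $f:\mathbb R^n\to\mathbb R$ is nonnegative on $\mathcal R\cap\mathcal E$, then $\operatorname{Prob}(f(\mathbf X)<0)<\epsilon$.*

*Proof.* If $\sigma(\mu_j)=0$, then letting $t_j\to\pm\infty$ in (4) shows that $\nu_j=\mu_j$. We can therefore write $\nu-\mu=\mathbf\Sigma^2\mathbf t$ for some $\mathbf t$. For this $\mathbf t$, inequality (4) gives $\|\mathbf\Sigma\mathbf t\|_2^2\le2\log(1/p)\le\kappa^2$. Thus

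$$\mathbf E[\mathbf X\mid A]=\mu'+\mathbf L\mathbf\Sigma(\mathbf\Sigma\mathbf t)\in\mathcal E .$$

This point is an average of points of $\mathcal R$, so it also lies in $\mathcal R$.

If $A=\{f(\mathbf X)<0\}$ had probability at least $\epsilon$, we would obtain the contradiction

$$0\le f\big(\mathbf E[\mathbf X\mid A]\big)\le\mathbf E[f(\mathbf X)\mid A]<0.\qquad\square$$

The choice $f=g$ gives the guarantee for linear classifiers. The extension to convex $f$ is a guarantee of the kind obtained through support functions in [6, Theorem 1].

### 2.3 The Boundary Cases

The statement in [1] asserts (1) also when $r=0$, and it allows $\epsilon\in\{0,1\}$. For $\epsilon=1$ there is nothing to prove. For $\epsilon=0$ we have $\kappa=\infty$, and we read (3) as requiring $\mathbf\Sigma\mathbf c=\mathbf 0$ and $r\ge0$. For $0<\epsilon<1$ and $r=0$, constraint (3) again forces $\mathbf\Sigma\mathbf c=\mathbf 0$. The next lemma therefore settles all the remaining cases.

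**Lemma 3.** *In the notation of Theorem 1, suppose that $\mathbf\Sigma\mathbf c=\mathbf 0$. Then $g(\mathbf X)\ge r$ almost surely. If moreover $r=0$, then*

$$\operatorname{Prob}\big(g(\mathbf X)\le0\big)=\prod_{j:\,z_j\ne0}\operatorname{Prob}(\zeta_j=\operatorname{sign}z_j). \tag{6}$$

*Proof.* If $c_j\ne0$, then $\sigma(\mu_j)=0$. Comparing the second order terms of (2) at $t=0$ gives $\mu_j^2\ge1$, so $\zeta_j=\mu_j$ almost surely. Hence (5) becomes

$$g(\mathbf X)=r+\sum_j(|z_j|-z_j\zeta_j)\quad\text{almost surely}.$$

The summands are independent and nonnegative, and both claims follow. □

The product in (6) can exceed $\epsilon$. Let $n=1$, $m_1=0$ and $l_1=1$, let $X$ be a uniform sign, and take

$$y=w=1,\qquad b=-2,\qquad \xi=0,\qquad z=-1.$$

Then $c=r=0$, so (3) holds for every $\epsilon$. But $g(X)=X+1$ vanishes with probability $1/2$, so (1) fails for $\epsilon<1/2$. The distinction made in Theorem 1 is therefore necessary. It does not affect the classifiers of [1], since a point with $g(\mathbf x)=0$ meets the margin requirement.

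## 3 Comparison with Earlier Proofs

Table 1 lists the steps of the argument in [1] and their replacements.

**Table 1.** Steps of the two proofs.

| Task | Proof in [1] | Present proof |
|---|---|---|
| Using the box | Auxiliary variables, later eliminated | Identity (5) |
| Bounding the probability | Markov's inequality, then a chord lemma for each feature | Rounding, then Jensen's inequality once |
| Reaching the cone constraint | Minimization over a parameter and back-substitution | The substitution $\mathbf t=-\kappa^2\mathbf c/r$ |
| Guarantee from $\mathcal R\cap\mathcal E$ | Infimal convolution, then the main theorem | The substitution $\mathbf\Sigma^2\mathbf t=\nu-\mu$ |

The first and third rows are savings in bookkeeping, and they could also be made within Hoeffding's method. Dividing by $r$ has the further benefit of covering the case $\mathbf\Sigma\mathbf c=\mathbf 0$, $r>0$, where the minimizing parameter in [1] is undefined.

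The second and fourth rows are the structural simplifications. The chord lemma is no longer needed, because the rounded example has the same centroid on $A$ and an explicit moment generating function. Duality is no longer needed for the geometric guarantee, because a likely violation would itself produce a violating point of $\mathcal R\cap\mathcal E$. Duality is still the tool for a different assertion of [1], not used here: classification of $\mathcal R\cap\mathcal E$ implies (3) for some $\mathbf z$.

The earlier proofs are already short, and the present one remains an exponential moment argument, as definition (2) makes natural. It has fewer steps and gives the same constants.

## 4 Conclusions

For independent bounded features, the cone constraint of [1] is safe because the centroid of the violations is itself a violating point of the box, while a likely event has its centroid near the mean. The latter fact follows from rounding to a corner and applying Jensen's inequality. This proves the theorem of [1] as stated, apart from the apex of the cone, where the statement needs the correction given in Theorem 1 and Lemma 3.

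## A Evaluation of $\sigma(\mu)$

In this appendix $\mu\in[-1,1]$ is a scalar. In [1], $\sigma(\mu)$ is computed by binary search. It has a known closed form, given by the Kearns–Saul inequality [12, 13]. We include a derivation for completeness, using the tangent bound of Jaakkola and Jordan [14].

**Claim.** *We have $\sigma(\pm1)=0$, $\sigma(0)=1$, and $\sigma(\mu)^2=\mu/\operatorname{artanh}\mu$ for $0<|\mu|<1$.*

*Proof.* The case $\mu=\pm1$ follows from $\cosh t\pm\sinh t=e^{\pm t}$. Otherwise write $\mu=\tanh\theta$, and let $q(x)=\tanh(x)/x$, with $q(0)=1$. The function $q$ is even, and it decreases on $[0,\infty)$ because $\tanh$ is concave there. Hence $v\mapsto\log\cosh\sqrt v$, whose derivative is $q(\sqrt v)/2$, is concave. Its tangent at $v=\theta^2$ gives

$$\log(\cosh t+\mu\sinh t)=\log\frac{\cosh(\theta+t)}{\cosh\theta}\le\frac{q(\theta)}2\big((\theta+t)^2-\theta^2\big)=\mu t+\frac{q(\theta)}2t^2 .$$

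For $\theta\ne0$, equality holds at $t=-2\theta$, so the coefficient $q(\theta)$ is the least possible. For $\theta=0$, the same conclusion follows from $t^{-2}\log\cosh t\to1/2$ as $t\to0$. □
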